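# Optimistic Q-learning with overtime: a short regret proof for average reward and episodic reinforcement learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider average reward reinforcement learning when every policy reaches some unknown state within time $H$, in expectation or with constant probability. The main theorem of Agrawal and Agrawal (2025) states that an optimistic Q-learning algorithm can then achieve regret $\tilde O(H^5S\sqrt{AT}+H^8S^2A)$, with $S$ states, $A$ actions and $T$ steps. We give a short proof, using a simpler algorithm, of the stronger bound $\tilde O(H^2\sqrt{\min\{H,S\}\,SAT})$. The algorithm is episodic Q-learning in which each episode ends with a short *overtime* that lasts until a reference state is reached. Overtime steps are charged the running average reward. The error in this charge is the algorithm's own average regret, and overtime is rare, so the regret is at most half of itself plus the usual sum of bonuses.

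## 1 Introduction

A reinforcement learning agent must collect reward in a Markov Decision Process (MDP) whose dynamics it does not know. Model-based methods estimate the dynamics and plan with the estimate. Model-free methods such as Q-learning keep only value estimates, which they adjust after each transition.

In episodic MDPs, Q-learning with an exploration bonus has $\tilde O(\sqrt T)$ regret, by a short argument of Jin et al. (2018). That argument starts from the last step of an episode, after which the value is known to be zero. The average reward setting has no last step. Under the weakly communicating assumption, Wei et al. (2020) obtained $\tilde O(T^{2/3})$ regret by discounting, and Zhang and Xie (2023) reached $\tilde O(\sqrt T)$ with a much more elaborate method.

Agrawal and Agrawal (2025) proposed an intermediate setting, in which all policies return quickly to one *frequent state*. It covers episodic MDPs as well as natural queueing and inventory models. Their method estimates an average of powers of the Bellman operator, which they show to be a contraction in span. It also uses epochs, a span projection and a random choice among $H$ Q-tables. Its analysis follows a doubly recursive error term through the levels and the epochs.

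**Our contributions.** We prove their regret guarantee, with a better rate, without any of these devices. The proof is the episodic argument together with two observations.

1. Bias values matter only up to a constant. An episode that stops at a fixed state can therefore use terminal value zero, whichever state that is. A state that fails to recur is discarded.
2. Episodes of unequal length can be compared only if time is charged at the unknown optimal gain. But if every episode has a long compulsory part, then only the short remainder needs to be charged. The running average reward is accurate enough for this.

Apart from standard martingale facts, we use only the solvability of the Bellman equation.

**Organization.** Section 2 gives the setting, the results and the related work. Section 3 describes the algorithm, and Section 4 derives the regret bound. The lemmas are proved in full in the appendix.

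## 2 Setting and main results

### 2.1 Setting: average reward MDP with a frequent state

The MDP has a set $\mathcal S$ of $S$ states and a set $\mathcal A$ of $A$ actions. At time $t$ the agent sees $s_t$ and plays $a_t$. Given the history so far, the next state $s_{t+1}$ has law $P_{s_t,a_t}$, and the reward $r_t\in[0,1]$ has mean $R(s_t,a_t)$.

For a state $s_0$, let $\tau=\min\{j\ge0:s_{j+1}=s_0\}$. Let $H$ be a positive integer. We assume either of the two conditions of Agrawal and Agrawal (2025).

**Assumption 1.** For some state $s_0$, every policy and every starting state satisfy $\mathbb E[\tau]\le H$.

**Assumption 2.** For some state $s_0$ and some constant $p>0$, every policy and every starting state satisfy $\Pr(\tau\le H)\ge p$.

The agent knows $S,A,T,H$ and $p$. It does not know $P$, $R$ or $s_0$.

Under either assumption, each recurrent class of each stationary policy contains $s_0$, so the MDP is unichain. In a finite unichain MDP the optimal gain $\rho^*\in[0,1]$ does not depend on the starting state, and some vector $V^*$ satisfies the Bellman equation (Puterman, 1994, Section 8.4):
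$$\rho^*+V^*(s)=\max_a\{R(s,a)+P_{s,a}\cdot V^*\}\qquad\text{for all }s.$$
Equivalently, the *gaps*
$$\Delta(s,a):=\rho^*+V^*(s)-R(s,a)-P_{s,a}\cdot V^*$$
satisfy $\min_a\Delta(s,a)=0$ for all $s$. The regret is
$$\mathrm{Reg}(T):=\sum_{t=1}^T\big(\rho^*-R(s_t,a_t)\big).$$

We need three elementary consequences of the assumptions. They are proved in Appendix A.1.

**Lemma 1.**

(a) Assumption 2 implies Assumption 1 with $\lceil H/p\rceil$ in place of $H$.

(b) Under Assumption 1, $\max_sV^*(s)-\min_sV^*(s)\le H$.

(c) Under Assumption 1 and any policy, a given window of $2Hk$ consecutive states misses $s_0$ with probability at most $2^{-k}$.

By (a), we may work under Assumption 1 from now on.

### 2.2 Main results

The notation $\tilde O$ hides logarithmic factors in $H,S,A,T,1/\delta$ and the dependence on the constant $p$.

**Theorem 1 (Average reward setting).** Under Assumption 1 or 2, there is an optimistic Q-learning algorithm (Algorithm 1 below) such that, from any starting state and with probability at least $1-\delta$,
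$$\mathrm{Reg}(T)=\tilde O\Big(H^2\sqrt{\min\{H,S\}\,SAT}\Big).$$
In particular, $\mathrm{Reg}(T)=\tilde O(H^5S\sqrt{AT}+H^8S^2A)$.

The last bound is that of Theorem 1 in Agrawal and Agrawal (2025), under the same assumptions and with the same prior knowledge. Their statement names their own algorithm as the witness, while ours uses a different one. Some change is necessary: with its epoch rule as printed, their algorithm has linear regret on a two-state MDP (Appendix A.3).

The episodic case follows from the same analysis (Appendix A.2).

**Corollary 1 (Episodic setting).** Over $T/H$ episodes of length $H$ with a fixed starting state, Algorithm 1 has regret $\tilde O(H^2\sqrt{SAT})$ with probability at least $1-\delta$.

### 2.3 Comparison to related work

The table lists the leading terms of some model-free regret bounds. Here $H^*$ is the span of $V^*$.

| Setting | Reference | Regret, up to logarithms |
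|---|---|---|
| Weakly communicating | Wei et al. (2020) | $H^*(SA)^{1/3}T^{2/3}$ |
| Weakly communicating | Zhang and Xie (2023) | $H^*S^5A^2\sqrt T$ |
| Frequent state | Agrawal and Agrawal (2025) | $H^5S\sqrt{AT}$ |
| Frequent state | **Theorem 1** | $H^2\sqrt{\min\{H,S\}SAT}$ |
| Episodic | Jin et al. (2018), Hoeffding bonus | $H^2\sqrt{SAT}$ |
| Episodic | Jin et al. (2018), Bernstein bonus | $H^{3/2}\sqrt{SAT}$ |
| Episodic | Agrawal and Agrawal (2025) | $H^6S\sqrt{AT}$ |
| Episodic | **Corollary 1** | $H^2\sqrt{SAT}$ |

Several of our ingredients are borrowed.

- The learning rate, the form of the bonus, the optimism induction and the summation over levels come from Jin et al. (2018). We reprove what we need. Wei et al. (2020) also bound average reward regret through the gaps.
- Stopping at a reference state while subtracting a gain estimate is the idea behind the method of Bertsekas (1998) and the SSP Q-learning of Abounadi, Bertsekas and Borkar (2001). These works prove asymptotic convergence with a known reference state.
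- Truncating a shortest path problem to a finite horizon is standard; see Cohen et al. (2021).
- Jafarnia-Jahromi et al. (2020) suggest the running average reward, plus a bonus, as the gain estimate in Q-learning. Their analysis assumes that the estimate is within $O(1/\sqrt t)$ of $\rho^*$.

The step that we have not seen before is to confine the gain estimate to a small fraction of the time steps. Its accuracy then follows from the regret inequality itself.

Recent work treats neighboring questions. Zamir, Zurek and Chen (2026) obtain minimax optimal regret with a model-based algorithm. Chen et al. (2026) and Zurek and Chen (2026) bound the sample complexity of model-free methods, rather than their regret.

## 3 Algorithm design

### 3.1 Overview

The algorithm holds an *anchor* $z$, its current guess for a frequent state. It cuts the trajectory into *cycles*, which play the role of episodes. Step $h$ of a cycle uses its own table $Q^h$, and we call $h$ the *level*.

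Let $D=\tilde O(H)$ be large enough that any $D$ consecutive states are very likely to include $s_0$. A cycle begins with $11D$ regular steps. It then enters *overtime* and ends on the next arrival at $z$, with terminal value zero. In the Q-update, each overtime step is charged the average reward observed so far.

If $D$ overtime steps pass without an arrival at $z$, the cycle *times out*. The algorithm then chooses another anchor and resets its tables.

### 3.2 Algorithm details

For $\delta\in(0,1)$, set
$$\iota=\Big\lceil\log_2\frac{4SAT}{\delta}\Big\rceil,\qquad D=2H\iota,\qquad C=12D,\qquad\beta=12H\sqrt{C\iota}.$$
Then $\beta^2=6HC^2$, so $24H\le C\le\beta$. The learning rate and the bonus are
$$\alpha_n=\frac{C+1}{C+n},\qquad b_n=\frac{\beta}{\sqrt n}.$$
To *reset* means to set $Q^j(s,a)=C$ and $N^j(s,a)=0$ for all $s,a$ and $j=1,\dots,C+1$.

**Algorithm 1 (Optimistic Q-learning with overtime).**

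Start with the candidate set $Z=\mathcal S$, any anchor $z\in Z$ and $h=1$. Reset. For $t=1,\dots,T$:

1. Play $a_t\in\arg\max_aQ^h(s_t,a)$, and observe $r_t$ and $s_{t+1}$. Let $\bar r_t=\frac1t\sum_{u\le t}r_u$ and $o_t=\mathbf 1\{h>11D\}$.
2. Say that the cycle *closes* if $o_t=1$ and $s_{t+1}=z$. Put
$$v_t=\begin{cases}0&\text{if the cycle closes,}\\ \min\{C,\ \max_aQ^{h+1}(s_{t+1},a)\}&\text{otherwise.}\end{cases}$$
3. Increase $N^h(s_t,a_t)$ by one, call its new value $n_t$, and update
$$Q^h(s_t,a_t)\leftarrow(1-\alpha_{n_t})\,Q^h(s_t,a_t)+\alpha_{n_t}\big(r_t-o_t\bar r_t+v_t+b_{n_t}\big).$$
4. Choose the next level.
   - If the cycle closes, set $h\leftarrow1$.
   - Otherwise, if $h<C$, set $h\leftarrow h+1$.
   - Otherwise the cycle times out. Replace $Z$ by $Z\cap\{s_{t-D+2},\dots,s_{t+1}\}$, unless this set is empty. Choose any $z\in Z$, reset, and set $h\leftarrow1$.

The algorithm stores $O(HSA\iota)$ numbers, a logarithmic factor more than that of Agrawal and Agrawal (2025). It updates one Q-value per step, where theirs updates $H$.

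## 4 Regret analysis

Let $z_t$ and $h_t$ be the anchor and the level used at time $t$. We say that step $t$ visits the *cell* $(z_t,h_t,s_t,a_t)$. Let $M$ be the number of distinct cells visited up to time $T$. Theorem 1 follows from this explicit bound.

**Theorem 2.** Under Assumption 1, with probability at least $1-\delta$,
$$\mathrm{Reg}(T)\le41\beta\sqrt{MT}\qquad\text{and}\qquad M\le\min\{S,D+1\}\,CSA.$$
Hence $\mathrm{Reg}(T)=O\big(H^2\iota^{3/2}\sqrt{\min\{S,H\iota\}\,SAT}\big)$.

Write $\Delta_t=\Delta(s_t,a_t)$ and $x^+=\max\{x,0\}$. Define the realized regret and the noise by
$$W(t)=\sum_{u\le t}(\rho^*-r_u),\qquad\xi_t=r_t+V^*(s_{t+1})-R(s_t,a_t)-P_{s_t,a_t}\cdot V^*.$$
These definitions give
$$\rho^*-\bar r_t=\frac{W(t)}t,\qquad\rho^*-r_t=\Delta_t-\xi_t+V^*(s_{t+1})-V^*(s_t).\tag{1}$$

Let $\theta=1+1/C$, so that $1\le\theta^h\le3$ for $0\le h\le C$. Let $\alpha_n^i=\alpha_i\prod_{j=i+1}^n(1-\alpha_j)$ be the weight of a cell's $i$th target after $n$ updates. Since $\alpha_1=1$, we have $\sum_{i=1}^n\alpha_n^i=1$.

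The following lemma is a routine union bound (Appendix B.1).

**Lemma 2 (Concentration).** With probability at least $1-\delta$, all of the following hold.

- **(E1)** Any $D$ consecutive states among $s_1,\dots,s_{T+1}$ include $s_0$.
- **(E2)** For all $t\le T$, each of the sums $\sum_{u\le t}\xi_u$, $\ \sum_{u\le t}\theta^{h_u}\xi_u$ and $\sum_{u\le t}(r_u-R(s_u,a_u))$ has absolute value at most $\beta\sqrt t/4$.
- **(E3)** If $t_1<\dots<t_n\le T$ are the first $n$ visits to a cell, then $\big|\sum_{i=1}^n\alpha_n^i\xi_{t_i}\big|\le b_n/2$.

Fix a trajectory on which (E1)–(E3) hold. The rest of the argument is deterministic.

By (E1), the state $s_0$ never leaves $Z$. Each timeout therefore removes the current anchor from $Z$ and leaves at most $D$ candidates. So no anchor is used again after a timeout, and there are at most $\min\{S,D+1\}$ anchors. This proves the bound on $M$.

Summing the second identity in (1), and using (E2) and Lemma 1(b), gives
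$$\Big|W(t)-\sum_{u\le t}\Delta_u\Big|\le\frac\beta4\sqrt t+H\le\frac\beta2\sqrt t.\tag{2}$$

While the anchor is $z$, we compare level $h$ with
$$U_z^h(s)=V^*(s)-V^*(z)+(11D+1-h)^+\rho^*\ \in[-H,C].$$
This is the bias relative to $z$, plus $\rho^*$ for each remaining regular step. Define the *error* of the cell $(z,h,s,a)$ as
$$E=Q^h(s,a)-U_z^h(s)+\Delta(s,a).$$
Since $0\le\Delta\le H+1$, every error starts in $[0,2C]$. Using the tables just before the update at time $t$, put
$$e_t=\max_aQ^{h_t}(s_t,a)-U_{z_t}^{h_t}(s_t),\qquad f_t=v_t-U_{z_t}^{h_t+1}(s_{t+1}).$$
Because $a_t$ is greedy, the visited cell has error $e_t+\Delta_t$ before its update. Also,
$$U_{z_t}^{h_t}(s_t)-U_{z_t}^{h_t+1}(s_{t+1})=V^*(s_t)-V^*(s_{t+1})+(1-o_t)\rho^*.$$
Together with (1), this turns the Q-update into
$$E\leftarrow(1-\alpha_{n_t})E+\alpha_{n_t}y_t,\qquad y_t=f_t+\xi_t+b_{n_t}+o_t\frac{W(t)}t.\tag{3}$$

Apart from its last term, (3) is the error recursion of episodic Q-learning. The two steps of the episodic analysis carry over (Appendices B.2 and B.3). Neither requires the anchor to equal $s_0$.

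**Lemma 3 (Optimism).** Every error is nonnegative, initially and after each update. Moreover, $e_t,f_t\ge0$ for all $t\le T$.

**Lemma 4 (Upper bound).** For all $t\le T$,
$$\sum_{u\le t}\Delta_u\le19\beta\sqrt{Mt}+3\sum_{u\le t}o_u\frac{W(u)^+}{u}.$$

**Proof of Theorem 2.** A cycle has at most $D$ overtime steps, and they come after $11D$ regular steps. So the $i$th overtime step of the whole run occurs no earlier than time $12i$. It follows that
$$\sum_{u\le t}\frac{o_u}{\sqrt u}\le\sum_{1\le i\le t/12}\frac1{\sqrt{12i}}\le\frac{\sqrt t}6.$$
Let $X=\max_{1\le t\le T}W(t)^+/\sqrt t$. By (2) and Lemma 4, for every $t\le T$,
$$W(t)\le20\beta\sqrt{Mt}+3X\sum_{u\le t}\frac{o_u}{\sqrt u}\le\Big(20\beta\sqrt M+\frac X2\Big)\sqrt t.$$
Thus $X\le20\beta\sqrt M+X/2$, that is, $X\le40\beta\sqrt M$. Finally, (E2) gives
$$\mathrm{Reg}(T)\le W(T)+\frac\beta4\sqrt T\le41\beta\sqrt{MT}.\qquad\blacksquare$$

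## 5 Conclusion

With a frequent state, the average reward analysis of optimistic Q-learning differs from the episodic analysis by one term: the error in the estimated gain. Long cycles make that term small enough to absorb into the regret. The factor $\sqrt{\min\{H,S\}}$ in Theorem 1 comes only from trying several anchors, and it disappears if $s_0$ is known and used as the first anchor. The argument needs timeouts to be rare, so it does not cover all weakly communicating MDPs.

## Appendix A. Preliminaries

### A.1 Consequences of the assumptions: proof of Lemma 1

These facts are standard, and versions of (a) and (b) appear in Agrawal and Agrawal (2025).

(a) Applying Assumption 2 to successive blocks of $H$ steps gives $\Pr(\tau>kH)\le(1-p)^k$. Hence $\mathbb E[\tau]\le H\sum_{k\ge0}(1-p)^k=H/p$.

(b) Start at $s$ and always play an action with zero gap. Then $V^*(s_{j+1})+\sum_{t\le j}(R(s_t,a_t)-\rho^*)$ is a martingale with bounded increments. Since $\mathbb E[\tau]\le H$, optional stopping gives
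$$V^*(s)-V^*(s_0)=\mathbb E\sum_{t\le\tau}\big(R(s_t,a_t)-\rho^*\big)\in[-\rho^*H,\ (1-\rho^*)H].$$
This interval has length $H$.

(c) Split the window into $k$ blocks of $2H$ states. Condition on the history through the first state of a block. By Markov's inequality, the block misses $s_0$ with probability at most $1/2$. Multiply these $k$ bounds. $\blacksquare$

The lemma also holds if the assumptions are imposed only on Markov policies. Indeed, by backward induction, a Markov policy maximizes the probability of avoiding $s_0$ for a fixed number of steps.

### A.2 Episodic MDPs: proof of Corollary 1

Add the stage $j\in\{1,\dots,H\}$ to the state, and let the last stage lead to $(s_1,1)$. This MDP has $SH$ states and satisfies Assumption 1 with $s_0=(s_1,1)$. Its optimal gain is the optimal episode value divided by $H$, so its regret equals the episodic regret.

Run Algorithm 1 with first anchor $(s_1,1)$. This state recurs every $H\le D$ steps, so there are no timeouts and every cycle starts there. The level therefore determines the stage, and $M\le CSA$. Theorem 2 gives regret at most $41\beta\sqrt{CSAT}=\tilde O(H^2\sqrt{SAT})$. $\blacksquare$

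### A.3 The epoch rule of Agrawal and Agrawal

This subsection is not used in our proofs. It explains why their algorithm cannot be kept verbatim.

At the start of each epoch, their Algorithm 1 resets all Q-values to a common constant (line 4). It ends epoch $\ell$ whenever some state satisfies $N(s)\ge(1+1/C)N_{\ell-1}(s)$ (line 19, in their notation). Here $N$ and $N_{\ell-1}$ count visits within the current and the previous epoch, and $N_0=0$.

Take two states that alternate deterministically, so that both assumptions hold with $H=2$. Take two actions, of which one always pays $1$ and the other pays $0$. By induction, each epoch starts in a state that the previous epoch did not visit, and so ends after one step. This remains true if the inequality is strict, or is tested only at the visited state.

Every action is therefore chosen from a constant table. If ties are broken without reference to past rewards, the law of the actions does not depend on which action pays. For one of the two choices, the expected regret is then at least $T/2$. Since the regret is at most $T$, it is at least $T/4$ with probability at least $1/3$.

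We make no claim about versions of their algorithm with a different epoch rule.

## Appendix B. Missing proofs from Section 4

### B.1 Concentration: proof of Lemma 2

There are at most $T$ windows in (E1). By Lemma 1(c), it fails with probability at most $T2^{-\iota}\le\delta/4$.

The Azuma–Hoeffding inequality states that martingale differences with $|Y_i|\le d_i$, for constants $d_i$, satisfy $\Pr(|\sum_iY_i|>x)\le2\exp(-x^2/(2\sum_id_i^2))$. In particular,
$$\Pr\Big(\Big|\sum_iY_i\Big|>2\sqrt{\iota\textstyle\sum_id_i^2}\Big)\le2e^{-2\iota}\le\frac{\delta}{8S^2AT^2}.\tag{4}$$
Given the history through $a_t$, the cell visited at time $t$ is known and $\xi_t$ has mean zero. By Lemma 1(b), $|\xi_t|\le2H$.

The three sums in (E2) thus have martingale increments bounded by $6H$. For them the threshold in (4) is $12H\sqrt{\iota t}=\beta\sqrt{t/C}\le\beta\sqrt t/4$.

For (E3), fix a cell and $n$. The visit times are stopping times, so the terms $\alpha_n^i\xi_{t_i}$ are martingale differences, where a term is set to zero if its visit does not occur by time $T$. Since $\alpha_n^{i+1}/\alpha_n^i=(C+i)/i\ge1$, we have
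$$\sum_i(\alpha_n^i)^2\le\max_i\alpha_n^i=\alpha_n\le\frac{2C}n.$$
The threshold in (4) is then at most $4H\sqrt{2C\iota/n}\le b_n/2$.

Only cells with $h\le T$ can be visited, and there are at most $S^2AT$ of them. So (4) is used at most $3T+S^2AT^2\le4S^2AT^2$ times. The total failure probability is at most $\delta/4+\delta/2$. $\blacksquare$

### B.2 Optimism: proof of Lemma 3

Errors are nonnegative when initialized. Suppose that they have stayed nonnegative through all updates before time $t$.

Choosing an action with zero gap shows that $\max_aQ^h(s,a)\ge U_{z_t}^h(s)$ for all $h$ and $s$. Hence $e_t\ge0$. If the cycle closes at time $t$, then $f_t=0$. Otherwise $f_t\ge0$, by the same inequality and $U\le C$.

The gaps are nonnegative and $n_t\le t$, so (2) gives
$$\frac{W(t)}t\ge-\frac{\beta}{2\sqrt t}\ge-\frac{b_{n_t}}2.$$
Therefore $y_t\ge\xi_t+b_{n_t}/2$, and the same holds at all earlier times.

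Let $t_1<\dots<t_n=t$ be the visits to the current cell. No reset occurs between them, since anchors are not reused. Unrolling (3), the new error is
$$\sum_{i=1}^n\alpha_n^iy_{t_i}\ \ge\ \sum_{i=1}^n\alpha_n^i\xi_{t_i}+\frac{b_n}2\ \ge\ 0,$$
where we used $b_i\ge b_n$ and then (E3). $\blacksquare$

### B.3 Upper bound: proof of Lemma 4

Fix $t$, and consider a cell whose visits up to time $t$ are $t_1<\dots<t_n$. Let $E_i$ be its error after $i$ updates. Multiplying (3) by $C+i$ gives
$$(C+i)E_i-(C+i-1)E_{i-1}=(C+1)y_{t_i}-CE_{i-1}.$$
Sum over $i$ and divide by $C$. Since $E_n\ge0$, $E_0\le2C$ and $E_{i-1}=e_{t_i}+\Delta_{t_i}$, we get
$$\sum_{i=1}^n(e_{t_i}+\Delta_{t_i})\le2C+\theta\sum_{i=1}^ny_{t_i}.$$
Multiply by $\theta^{h-1}\in[1,3]$, where $h$ is the level of the cell. Summing over the $M_t$ cells visited up to time $t$ gives
$$\sum_{u\le t}\Delta_u\le6CM_t+\sum_{u\le t}\big(\theta^{h_u}f_u-\theta^{h_u-1}e_u\big)+\sum_{u\le t}\theta^{h_u}\Big(\xi_u+b_{n_u}+o_u\frac{W(u)}u\Big).\tag{5}$$

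To bound the first sum on the right, distinguish three kinds of step $u$.

- If the cycle closes at $u$, then $f_u=0$.
- If $u<t$ and the cycle continues, then $h_{u+1}=h_u+1$, and step $u$ leaves $Q^{h_u+1}$ unchanged. So $\theta^{h_u}f_u\le\theta^{h_{u+1}-1}e_{u+1}$, which is subtracted in the next term.
- Otherwise $u$ is a timeout or $u=t$. There is at most one such step per anchor, hence at most $M_t$ in all. Each has $f_u\le C+H\le2C$.

Since all $e_u$ are nonnegative, this sum is at most $6CM_t$. Moreover, $CM_t\le\beta\sqrt{Mt}$, because $C\le\beta$ and $M_t\le\min\{M,t\}$.

In the last sum of (5), the noise contributes at most $\beta\sqrt t/4$ by (E2). A cell with $n$ visits collects bonuses totaling at most $2\beta\sqrt n$. By the Cauchy–Schwarz inequality, the weighted bonuses therefore contribute at most $6\beta\sqrt{Mt}$.

Substituting these bounds into (5),
$$\sum_{u\le t}\Delta_u\le\Big(6+6+\frac14+6\Big)\beta\sqrt{Mt}+3\sum_{u\le t}o_u\frac{W(u)^+}u,$$
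which proves the lemma. $\blacksquare$
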